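# A Short Proof that Discriminant Parameter Learning is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greiner and Zhou showed that optimizing the conditional likelihood of a sample over the parameters of a given belief net structure is NP-hard. Their reduction builds the circuit of a 3-CNF formula into the network. This note shows that no circuit is needed: a NaïveBayes structure, one training instance per clause, and two instances with no evidence suffice. The proof uses only Bayes' rule and the NP-hardness of 3SAT. Short additions extend it to strictly positive parameters and to complete training data.

**Keywords:** NaïveBayes, Conditional Likelihood, Belief Nets, NP-hardness

## 1 Introduction

A belief net used as a classifier is naturally scored by the probability it gives to the correct label, conditioned on the observed attributes. Greiner and Zhou [GZ01, Theorem 1] showed that finding the best parameters under this score is NP-hard. Following Cooper [Coo90], they represent each clause of a formula by a hidden OR-node, and combine these nodes through a chain of AND-nodes. Their sample lists, for each clause, the assignment that falsifies it.

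That sample already describes the whole formula. We therefore keep the falsifying assignments and discard the gates. The theorem then follows for NaïveBayes structures, and a satisfying assignment can be read from the optimal parameters with one comparison per variable.

Section 2 defines the task and Section 3 states the results. Section 4 compares the two reductions, Section 5 discusses earlier work, and Section 6 concludes. The appendix contains the proofs, of which the first is by itself a complete proof of the main theorem.

## 2 Framework

A *structure* is a directed acyclic graph whose nodes are a class variable $C$ and some attributes. A belief net $B$ adds a CPtable for each node $R$. For every assignment $\mathbf f$ to the parents of $R$, this table has a row of nonnegative entries $\theta_{r|\mathbf f}$ summing to 1. The product of the tables is a joint distribution $P_B$. In the *NaïveBayes* structure, the only arcs lead from $C$ to each attribute.

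A *sample* $S$ is a list of labeled instances $\langle \mathbf e,c\rangle$, where $c$ is a class and the evidence $\mathbf e$ assigns values to some of the attributes. As in the reduction of [GZ01], the evidence may be empty, written $\emptyset$. The sample is *complete* if every instance assigns every attribute.

**Conditional Likelihood:** The score of $B$ on $S$ is

$$
\widehat{\mathrm{LCL}}^{(S)}(B)=-\frac{1}{|S|}\ln L(B),
\qquad\text{where}\qquad
L(B)=\prod_{\langle \mathbf e,c\rangle\in S}P_B(c\mid \mathbf e).
$$

Minimizing the score is thus the same as maximizing $L$. We consider the nets whose score is defined, meaning that $P_B(\mathbf e)>0$ for every instance. The learner receives a structure and a sample, and returns CPtables with rational entries.

## 3 Hardness of Learning

The first sentence below is the theorem of [GZ01]. The second comes at no extra cost.

**Theorem 1** *Given a structure and a sample $S$, finding CPtables that minimize $\widehat{\mathrm{LCL}}^{(S)}$ is NP-hard. This holds even for NaïveBayes structures over binary variables, with at most three attributes observed in each instance.*

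The proof leaves a gap between satisfiable and unsatisfiable formulas. As a result, neither exact optimization nor zero entries are essential.

**Proposition 2** *Theorem 1 remains true if the learner need only come within $1/(3|S|)$ of the infimum of the score. It also remains true, with this tolerance, if all entries must be positive, or if all must be at least $1/(80|S|)$.*

Positive entries are the ones that the softmax parameters of [GZ01] can express.

Greiner and Zhou ask whether the task becomes easy on complete data [GZ01, Section 7.1]. A variant of our reduction shows that, for general structures, it does not.

**Proposition 3** *Finding CPtables that minimize $\widehat{\mathrm{LCL}}^{(S)}$ is NP-hard for complete samples, even when the variables are binary and the structure is a polytree with at most two parents per node.*

## 4 Discussion

**Why the Reduction Works:** Two instances with no evidence, one with each label, require both classes to have probability $1/2$. The clause instances require every violation of a clause to indicate class 1. To meet both demands, class 0 must be supported on assignments that violate no clause.

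**What is Simpler:** For a formula with $n$ variables and $m$ clauses, the reductions compare as follows.

| | [GZ01] | Theorem 1 here |
|---|---|---|
| Structure | circuit of the formula | NaïveBayes, depends only on $n$ |
| Nodes | $n+2m-1$ | $n+1$ |
| Hidden nodes | $2m-2$ | none |
| Parents per node | up to 3 | up to 1 |
| Gate tables | OR and AND | none |
| Instances | $m+1$ | $m+2$ |

The new proof also avoids a technical difficulty. The reduction in [GZ01] aims for score 0. This requires one class to have probability 1, and the other class to have probability 1 given the evidence of a clause instance. The two requirements are incompatible when that evidence has positive probability, so the argument needs either a convention about null events or a limiting step. Our target value is attained using ordinary conditional probabilities.

## 5 Related Results

The closest work is [GZ01], later developed into [GZ02, GSSZ05]. We take two ideas from it: encoding a clause as the instance that falsifies it, and using empty evidence to constrain the class prior. As we recall, the later versions also consider entries bounded away from zero, so we claim no novelty for that restriction. Section 4 compares our proof with the text of [GZ01]; we know of no essentially different earlier proof.

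Hardness is also known for other ways of fitting a given structure. Valtorta and Loveland [VL92] show that choosing parameters to agree with test cases can be intractable even on trees. Greiner, Grove and Schuurmans [GGS97] prove hardness, including hardness of approximation, for squared error on queries labeled with probabilities.

On the positive side, Wettig, Roos and their coauthors [WGR+03, RWG+05] identify a class of structures, including NaïveBayes and TAN, for which discriminant learning from complete data amounts to logistic regression and has no spurious local optima. Theorem 1 shows that missing attribute values make even the NaïveBayes case hard. Those authors also show that local optima can occur for other structures. As we recall, their example gives the class node and a nonadjacent attribute a common child. The same pattern appears in our proof of Proposition 3.

## 6 Conclusions

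### 6.1 Future Work

Proposition 3 gives a family of structures that is hard on complete data, while [RWG+05] gives families that reduce to convex optimization. It would be useful to locate the boundary between them.

### 6.2 Contributions

This note proves the hardness theorem of [GZ01] without gates, hidden variables or conditioning on null events. The proof applies already to NaïveBayes, and it extends to positive parameters and, on polytrees, to complete data.

## References

[Coo90] G. F. Cooper. The computational complexity of probabilistic inference using Bayesian belief networks. *Artificial Intelligence*, 42:393–405, 1990.

[GGS97] R. Greiner, A. J. Grove, and D. Schuurmans. Learning Bayesian nets that perform well. In *UAI*, 1997. arXiv:1302.1542.

[GSSZ05] R. Greiner, X. Su, B. Shen, and W. Zhou. Structural extension to logistic regression: Discriminative parameter learning of belief net classifiers. *Machine Learning*, 59(3):297–322, 2005.

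[GZ01] R. Greiner and W. Zhou. Discriminant parameter learning of belief net classifiers. Manuscript, University of Alberta, June 2001.

[GZ02] R. Greiner and W. Zhou. Structural extension to logistic regression: Discriminative parameter learning of belief net classifiers. In *AAAI*, 2002.

[Kar72] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum, 1972.

[RWG+05] T. Roos, H. Wettig, P. Grünwald, P. Myllymäki, and H. Tirri. On discriminative Bayesian network classifiers and logistic regression. *Machine Learning*, 59(3), 2005.

[VL92] M. Valtorta and D. W. Loveland. On the complexity of belief network synthesis and refinement. *International Journal of Approximate Reasoning*, 1992.

[WGR+03] H. Wettig, P. Grünwald, T. Roos, P. Myllymäki, and H. Tirri. When discriminative learning of Bayesian network parameters is easy. In *IJCAI*, 2003.

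## A Proofs

**Proof of Theorem 1:** We reduce from 3SAT, the NP-hard problem of deciding whether a CNF formula with at most three literals per clause is satisfiable [Kar72]. Let $\varphi$ have variables $X_1,\dots,X_n$ and $m$ clauses, after discarding tautological clauses. Let $\mathbf e_j$ be the assignment to the variables of clause $j$ that makes it false.

Take the NaïveBayes structure with binary class $C$ and attributes $X_1,\dots,X_n$, and the sample

$$
\langle\emptyset,0\rangle,\quad \langle\emptyset,1\rangle,\quad
\langle \mathbf e_1,1\rangle,\ \dots,\ \langle \mathbf e_m,1\rangle .
$$

Writing $p=P_B(C{=}1)$, we have

$$
L(B)\;=\;p(1-p)\prod_{j=1}^m P_B(C{=}1\mid \mathbf e_j)\;\le\;\frac14 .
$$

*(a) If an assignment $\mathbf a$ satisfies $\varphi$, then some $B$ has $L(B)=1/4$.* Set $p=1/2$. Let the attributes equal $\mathbf a$ in class 0 and be uniform in class 1. Each $\mathbf e_j$ is impossible in class 0 and possible in class 1, so $P_B(C{=}1\mid \mathbf e_j)=1$.

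*(b) Any $B$ with $L(B)>4/27$ yields a satisfying assignment.* Since each row of a CPtable sums to 1, we can choose for each $i$ a value $x_i$ with

$$
\theta_{X_i=x_i\mid C=0}\;\ge\;\theta_{X_i=x_i\mid C=1}.
$$

Suppose $\mathbf x=(x_1,\dots,x_n)$ falsifies clause $j$, and so agrees with $\mathbf e_j$. Multiplying these inequalities over the variables of that clause gives $P_B(\mathbf e_j\mid C{=}0)\ge P_B(\mathbf e_j\mid C{=}1)$. By Bayes' rule, $P_B(C{=}1\mid \mathbf e_j)\le p$. Hence $L(B)\le p^2(1-p)\le 4/27$, a contradiction.

To decide $\varphi$, ask for optimal CPtables, read off $\mathbf x$, and accept only if it satisfies $\varphi$. If $\varphi$ is satisfiable, then an optimum exists by (a), and every optimum leads to acceptance by (b). If $\varphi$ is unsatisfiable, then no response leads to acceptance. ∎

**Proof of Proposition 2:** Use the same reduction and let $\epsilon=1/(80|S|)$. In step (a), let each $X_i$ equal $a_i$ with probability $1-\epsilon$ in class 0. All entries are now at least $\epsilon$, so this net is allowed in every version of the problem.

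We have $P_B(\mathbf e_j\mid C{=}0)\le\epsilon$ and $P_B(\mathbf e_j\mid C{=}1)\ge 1/8$. Thus $P_B(C{=}0\mid\mathbf e_j)\le 8\epsilon$, and

$$
L(B)\;\ge\;\tfrac14(1-8\epsilon)^m\;\ge\;\tfrac14(1-8\epsilon m)\;\ge\;\tfrac{9}{40}.
$$

So if $\varphi$ is satisfiable, any net $B'$ whose score is within $1/(3|S|)$ of the infimum has

$$
L(B')\;\ge\; e^{-1/3}\cdot\tfrac9{40}\;\ge\;\tfrac23\cdot\tfrac9{40}\;>\;\tfrac4{27}.
$$

Step (b) then recovers a satisfying assignment. ∎

**Proof of Proposition 3:** Add to the NaïveBayes structure a binary root $M_i$ and an arc $M_i\to X_i$ for each $i$. The result is a polytree, in which $M_i=0$ will play the role of "$X_i$ is missing". Define the following complete assignments to the attributes:

- $\mathbf z_0$ sets every $X_i$ and $M_i$ to 0.
- For $1\le i\le n$, $\mathbf z_i$ differs from $\mathbf z_0$ only in setting $X_i=1$.
- For $1\le j\le m$, $\bar{\mathbf e}_j$ extends $\mathbf e_j$ by setting $M_i=1$ for each $X_i$ in clause $j$, and every remaining attribute to 0.

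The sample contains each $\mathbf z_k$ once with each label, and each $\bar{\mathbf e}_j$ with label 1. Each pair contributes a factor of at most $1/4$, so $L(B)\le U:=4^{-(n+1)}$.

If $\mathbf a$ satisfies $\varphi$, make every row uniform, except that $X_i=a_i$ with certainty when $C=0$ and $M_i=1$. Then $P_B(C{=}1\mid\mathbf z_k)=1/2$ and $P_B(C{=}1\mid\bar{\mathbf e}_j)=1$ for all $k$ and $j$. Hence $L(B)=U$.

Conversely, suppose $L(B)>\frac{128}{129}U$. Then each pair contributes more than $\frac{128}{129}\cdot\frac14>\frac29$, and each clause instance contributes more than $\frac{128}{129}$. In terms of the odds $\rho(\mathbf e)=P_B(C{=}0,\mathbf e)/P_B(C{=}1,\mathbf e)$, this gives

$$
\tfrac12<\rho(\mathbf z_k)<2
\qquad\text{and}\qquad
\rho(\bar{\mathbf e}_j)<\tfrac1{128}. \tag{1}
$$

Every $\mathbf z_k$ has positive probability in both classes, so the ratios

$$
r_i(v)=\frac{\theta_{X_i=v\mid C=0,\,M_i=0}}{\theta_{X_i=v\mid C=1,\,M_i=0}}
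$$

are positive and finite. By (1), $r_i(0)/r_i(1)=\rho(\mathbf z_0)/\rho(\mathbf z_i)<4$. As rows sum to 1, at least one of $r_i(0)$ and $r_i(1)$ is at most 1. In either case $r_i(0)<4$.

Now choose each $x_i$ so that $\theta_{X_i=x_i\mid C=0,\,M_i=1}\ge\theta_{X_i=x_i\mid C=1,\,M_i=1}$. If $\mathbf x$ falsified clause $j$, we would have

$$
\rho(\bar{\mathbf e}_j)
=\rho(\mathbf z_0)\prod_{X_i\text{ in clause }j}
\left(\frac{\theta_{X_i=x_i\mid C=0,\,M_i=1}}{\theta_{X_i=x_i\mid C=1,\,M_i=1}}\cdot\frac1{r_i(0)}\right)
>\frac12\cdot\frac1{4^3}=\frac1{128}.
$$

Here the tables of the roots $M_i$ cancel from the odds, and the denominators are positive because $P_B(C{=}1,\bar{\mathbf e}_j)>0$. This contradicts (1). So $\mathbf x$ satisfies $\varphi$, and we decide $\varphi$ as in the proof of Theorem 1. ∎
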